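# How Many Convex Sets Remove the Logarithm from Compressive Sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of $K$-sparse signals in $\mathbb R^N$ from $M$ noiseless measurements, by $\ell_1$ minimization over a union of $L$ convex sets that contains every $K$-sparse vector. First we take a Gaussian matrix, drawn after the sets are chosen, with $N/K\to\infty$. For fixed $\varepsilon\in(0,1]$, the best union of at most $(N/K)^{(1-\varepsilon)K}$ sets needs $\Theta\big(K\log(N/K)/\log(e/\varepsilon)\big)$ measurements. Then we construct an explicit, very ill-conditioned matrix with $18K$ rows and at most $(3K)^{6K}\lceil\log_2N\rceil^{K-1}$ convex cones for which each sparse signal is the only feasible point. Finally, we prove a lower bound for all matrices. For fixed $K\ge2$ and fixed $M\ge18K$, the least number of sets giving a unique feasible point is $(\log N)^{K-1+o(1)}$, and the $\ell_1$ objective can lower this exponent by at most one.

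## 1 Introduction

Basis pursuit estimates a sparse vector from measurements $y\in\mathbb R^M$ by solving

$$\min_z\|z\|_1\quad\text{s.t.}\quad Az=y,\tag{1}$$

where $A\in\mathbb R^{M\times N}$. Zhang, Abdi and Fekri [1] add the prior knowledge that the signal lies in one of $L$ convex sets, and solve

$$\min_z\|z\|_1\quad\text{s.t.}\quad Az=y,\qquad z\in U=\bigcup_{\ell=1}^L\mathcal C_\ell.\tag{2}$$

Their Theorem 1 bounds the failure probability of (2) for Gaussian $A$. Their Example 1 uses it to reduce $M$ from order $K\log(N/K)$ to order $K$.

That example admits only supports made of consecutive indices. We ask how much the constraint can save when $U$ must contain *all* $K$-sparse vectors. With $L=1$ we have $U=\mathbb R^N$, and nothing is saved. With $\binom NK$ coordinate subspaces, $2K$ measurements suffice. Between these extremes, the number of sets needed to remove the logarithm turns out to be very different for Gaussian and for designed matrices.

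### 1.1 Relation with other problems

**Lower bounds for basis pursuit.** Foucart, Pajor, Rauhut and Ullrich [2, Lemma 2.4] show that if (1) recovers every $2s$-sparse vector, then $M\ge s\log(N/4s)/\log 9$, whatever the matrix. Linial and Novik [3] prove the corresponding bound for centrally symmetric polytopes. These results concern $L=1$. We are not aware of an earlier lower bound for general unions of convex sets and arbitrary matrices.

**Nonnegative signals and moments.** A nonnegative $K$-sparse vector is the only nonnegative vector with its first $2K+1$ moments [4, 5]. For signed vectors, Descartes' rule of signs gives uniqueness from $3K$ moments among the vectors with fewer than $K$ sign changes. For fixed $K$, this is a union of order $N^{K-1}$ orthants. Our construction replaces $N$ by $\log N$ in this count. Its interest is geometric, since Prony's method already decodes $2K$ moments algebraically.

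**Model-based and nonconvex recovery.** Model-based compressive sensing [6] saves measurements by excluding supports, whereas we exclude none. The trimmed Lasso [7] keeps all supports, and is a minimum of $\binom NK$ convex functions. We allow the convex pieces of the constraint to have any shape and minimize their number.

### 1.2 Our contribution

**Statistical analysis.** For Gaussian matrices, with $N/K\to\infty$ and $\varepsilon$ fixed, we determine the optimal $M$ up to absolute constants when $L\le(N/K)^{(1-\varepsilon)K}$. For such unions and small $\varepsilon$, the measurement bound of [1] can be improved by a factor of order $\log(1/\varepsilon)$, and by no more.

**Designed measurements.** We construct a Vandermonde matrix with $18K$ rows for which $O_K((\log N)^{K-1})$ cones suffice, with no objective at all. For fixed $K$ and $M$, we prove that no matrix improves the exponent $K-1$. With the $\ell_1$ objective, no matrix brings it below $K-2$.

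## 2 System Model

Let $\Sigma_K\subset\mathbb R^N$ be the set of vectors with at most $K$ nonzero entries, where $1\le K\le N$. We observe $y=Ax$ with $x\in\Sigma_K$. Logarithms are natural unless a base is shown, and $1_S$ is the indicator vector of $S\subseteq[N]$.

**Definition 1.** A *cover* is a list of convex sets $\mathcal C_1,\dots,\mathcal C_L$ whose union $U$ contains $\Sigma_K$. A matrix and a cover achieve

- *$\ell_1$ recovery* if every $x\in\Sigma_K$ is the unique solution of (2) with $y=Ax$;
- *feasibility recovery* if every $x\in\Sigma_K$ is the only $z\in U$ with $Az=Ax$.

Let $L_1(N,K,M)$ and $L_{\mathrm F}(N,K,M)$ be the least $L$ for which some real $M\times N$ matrix and some cover achieve the respective property.

Clearly $L_1\le L_{\mathrm F}$. We will use the standard fact that $m$ open half-spaces in $\mathbb R^d$ produce at most $(m+1)^d$ membership patterns.

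## 3 Statistical Property

In this section $A$ has independent $\mathcal N(0,1)$ entries, and the cover is fixed before $A$ is drawn. Put $H=K\log(N/K)$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $\varepsilon\in(0,1]$ and let $N/K\to\infty$.*

*(a) Take any cover with $L\le e^{(1-\varepsilon)H}$, and any fixed $x$ with exactly $K$ nonzero entries, all of equal magnitude. If*

$$M\le\frac{cH}{\log(e/\varepsilon)},$$

*then with probability tending to one some $z\in U$ satisfies $Az=Ax$ and $\|z\|_1=\frac12\|x\|_1$.*

*(b) There is a cover by at most $e^{(1-\varepsilon)H}$ coordinate subspaces that achieves $\ell_1$ recovery with probability tending to one whenever*

$$M\ge\frac{17H}{\log(e/\varepsilon)}.$$

The proof is in Appendix A. Part (a) shows failure for one prescribed signal, while part (b) recovers all signals at once. In particular, $M=o(H)$ requires $L\ge\binom NK^{1-o(1)}$.

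**Remark 1.** Theorem 1 of [1] takes the smaller of two bounds. The first is the bound for basis pursuit and needs $M$ of order $H$. The second is a sum of at least $L^2/2$ terms, each at least $e^{-M/2}$, so it needs $M\ge4\log L-O(1)$. When $\log L\sim(1-\varepsilon)H$ and $\varepsilon\le1/2$, both need order $H$ measurements. Part (b) gains a factor of order $\log(e/\varepsilon)$, and part (a) shows that no choice of sets gains more.

## 4 Designed Measurements

We now allow the matrix and the cover to be chosen together.

### 4.1 Construction of the cover

**Theorem 2.** *Let $N\ge2$, $B=20K^2$ and $t_i=\exp(B^i)$. Define*

$$A_{k,i}=t_i^k,\qquad0\le k<18K,\quad1\le i\le N.$$

*This matrix achieves feasibility recovery with a cover by at most*

$$(3K)^{6K}\lceil\log_2N\rceil^{K-1}$$

*polyhedral cones.*

We describe the cones here and give the proof in Appendix B. By deleting coordinates afterwards, we may assume $N=2^n$. Identify $i\in[N]$ with the $n$-bit expansion of $i-1$. Divide the exponents into the $6K$ *blocks* $\{3b,3b+1,3b+2\}$, $0\le b<6K$.

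**Definition 2.** A *type* $\tau$ consists of

- levels $\delta_1,\dots,\delta_{K-1}\in\{0,\dots,n-1\}$;
- signs $\sigma_1,\dots,\sigma_K$;
- a choice of $5K$ blocks, with a linear order $\succ_b$ on $[K]$ for each chosen block $b$.

A *support of type $\tau$* is a sequence $s_1<\dots<s_K$ in which the longest common prefix of $s_j$ and $s_{j+1}$ has length $\delta_j$. A *generator* is a vector $\sum_jz_je_{s_j}$ on such a support, with $\sigma_jz_j\ge0$, that satisfies

$$|z_j|\,t_{s_j}^k\ge2K\,|z_{j'}|\,t_{s_{j'}}^k\tag{3}$$

whenever $k$ is in a chosen block $b$ and $j\succ_bj'$. The cone $\mathcal C_\tau$ consists of all sums of generators.

The next example explains informally why the levels are recorded.

**Example 1.** Let $K=2$, and consider the vectors $e_s-\gamma e_{s'}$ with $s<s'$ and $\gamma>0$ tiny. A cone containing all of them permits, modulo $e_1$, nearly both directions $\pm e_i$ for $1<i<N$. Now fix the first bit at which $s$ and $s'$ differ. Given $s$, the possible $s'$ fill one dyadic interval, and that interval contains no possible first index. A polynomial with few sign changes can then separate the two kinds of index. The price is $\log_2N$ cones.

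**Remark 2.** Theorem 2 concerns exact measurements only. Stable recovery needs order $K\log(N/K)$ measurements for every decoder [2, Theorem 2.7].

### 4.2 A lower bound for every matrix

**Theorem 3.** *Suppose a real $M\times N$ matrix and a cover by $L$ convex sets achieve either*

- *feasibility recovery with $K\ge2$, in which case put $J=K-1$; or*
- *$\ell_1$ recovery with $K\ge3$, in which case put $J=K-2$.*

*Then, for an absolute constant $C$,*

$$\log N\le C\,KM^2\,L^{1/J}\log(2ML).$$

The proof, in Appendix C, builds a hierarchy of partitions on the columns of an arbitrary matrix. It then shows that the index of the set containing a typical nested signal reveals $J$ levels of this hierarchy. Thus every successful cover has to record levels much as Definition 2 does.

**Corollary 1.** *Fix $K\ge2$ and $M\ge18K$. There are $c',C'>0$, depending on $K$ and $M$, such that for large $N$*

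$$c'\Big(\frac{\log N}{\log\log N}\Big)^{K-1}\le L_{\mathrm F}(N,K,M)\le C'(\log N)^{K-1},$$

$$c'\Big(\frac{\log N}{\log\log N}\Big)^{K-2}\le L_1(N,K,M)\le C'(\log N)^{K-1}.$$

*Proof.* The upper bounds are Theorem 2, with zero rows added. They give $\log(2ML)=O(\log\log N)$ for an optimal cover, so Theorem 3 gives the lower bounds. The second lower bound is trivial when $K=2$. ∎

## 5 Conclusion

With Gaussian measurements, a union of convex sets containing all sparse vectors saves an unbounded factor only if it has $\binom NK^{1-o(1)}$ members. With designed measurements and fixed $K$, polylogarithmically many sets are necessary (for $K\ge3$) and sufficient to make $M$ independent of $N$. The exponent is exactly $K-1$ for feasibility recovery. For $\ell_1$ recovery we have only placed it between $K-2$ and $K-1$. We have also not determined the dependence on $K$ and $M$ when they grow with $N$.

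## Appendix A: Proof of Theorem 1

Write $\omega(\mathcal Y)=\mathbb E\sup_{w\in\mathcal Y}\langle g,w\rangle$ for the Gaussian width. Besides Gaussian concentration, we use three standard facts.

- *Sudakov's inequality.* A set of $n$ points at mutual distances at least $a$ has width at least $c_0a\sqrt{\log n}$, with $c_0>0$ absolute.
- *Gordon's inequality* [12], combined with concentration. If a finite set $\mathcal Y$ lies in the centered ball of radius $b$, then with probability at least $1-e^{-t^2/2}$ the set $A\operatorname{conv}\mathcal Y$ contains the centered ball of radius $\omega(\mathcal Y)-b(2\sqrt M+t)$, when this is positive.
- *Hypercontractivity* [13, Chapter 11]. If $g,g'$ are standard Gaussian vectors with correlation $\gamma\in[0,1]$, then $\Pr(g\in E,\,g'\in E')\le\big(\Pr(g\in E)\Pr(g'\in E')\big)^{1/(1+\gamma)}$.

Step I below is the decomposition into spread families of [8, 9]. Step III combines a second moment with concentration, following [10]. A related second moment for binary regression appears in [11].

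*Proof of part (a).* Rescaling and changing signs preserve covers, so assume $x=2\cdot1_S$. Deleting rows only enlarges the feasible set, so assume $M=\lfloor cH/\log(e/\varepsilon)\rfloor\le H$. Note that $M\to\infty$ and $K=o(H)$.

Let $\mathcal T$ be the family of $K$-subsets of $[N]\setminus S$, so that $\log|\mathcal T|=H+O(K)$. Color each $T\in\mathcal T$ by an index $\ell$ with $1_T\in\mathcal C_\ell$.

**Step I. Most supports belong to spread clusters.** Put $R=(N/K)^{\varepsilon/4}$. Call a family *$R$-spread* if each set $Y$ is contained in at most an $R^{-|Y|}$ fraction of its members.

Suppose the remaining part $\mathcal F$ of some color class has at least $R^{2K}$ members. Choose an inclusion-maximal set $Z$ contained in at least $R^{-|Z|}|\mathcal F|$ of them. Remove the members containing $Z$ as a *cluster* with *core* $Z$, and repeat as long as possible. At most $LR^{2K}\le e^{(1-\varepsilon/2)H}$ sets remain, so at least half of $\mathcal T$ is clustered.

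For one cluster, let $\mathcal G$ be the family of its sets $T\setminus Z$, and let $k=K-|Z|$. By maximality, $\mathcal G$ is $R$-spread. Moreover,

$$e^{\varepsilon H/4}=R^K\le|\mathcal G|\le\binom Nk\le e^{k\log(N/K)+K}.$$

Hence eventually $k\ge\varepsilon K/5$, and $k\sqrt{\log R}\ge\varepsilon^{3/2}\sqrt{KH}/10$.

**Step II. Each cluster yields a ball.** Let $c_1$ be the constant of Lemma 1 below, and put $\eta=c_1\varepsilon^{3/2}/80$. Apply that lemma with a fixed integer $m$ such that $10/\sqrt m\le4\eta$. The resulting set has width at least $8\eta\sqrt{KH}$ and radius at most $2\sqrt{K/m}$.

Use Gordon's inequality with $t=3\sqrt H$, and a union bound over the at most $e^{2H}$ clusters. With probability tending to one, every set $A\operatorname{conv}\{1_Y:Y\in\mathcal G\}$ contains the centered ball of radius $4\eta\sqrt{KH}$.

For a clustered $T$ with core $Z$, put $z_T=(1_T+1_Z)/2$. By convexity,

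$$z_T+\tfrac12\operatorname{conv}\{1_Y:Y\in\mathcal G\}\subseteq U,$$

and all these vectors have $\ell_1$ norm $K=\|x\|_1/2$. It therefore suffices to prove that, with probability tending to one,

$$F:=\min_{T\text{ clustered}}\|Az_T-y\|_2\le2\eta\sqrt{KH}.\tag{4}$$

**Step III. One of the balls contains $y$.** The vector $y=Ax$ is independent of the columns outside $S$. Condition on $y$, and assume $\|y\|_2\le3\sqrt{KM}$, which has probability tending to one.

Let $E_T$ be the event $\|Az_T-y\|_2\le\eta\sqrt{KM}$. Since $\sqrt K/2\le\|z_T\|_2\le\sqrt K$, its probability is the Gaussian measure of a ball of radius at least $\eta\sqrt M$ whose center has norm at most $6\sqrt M$. Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|_2^2/2}$, and the centered ball contains $[-\eta,\eta]^M$. Thus

$$\Pr(E_T)\ge q:=(e^{-18}\eta/3)^M.$$

For a small enough absolute constant $c$, we have $q^{-8}\le e^H$.

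The correlation $\gamma$ of $Az_T$ and $Az_{T'}$ lies between $0$ and $4|T\cap T'|/K$. Hypercontractivity gives

$$\frac{\Pr(E_T\cap E_{T'})}{\Pr(E_T)\Pr(E_{T'})}\le q^{-2\gamma}\le(N/K)^{|T\cap T'|}.$$

For fixed $T$, the average of the right side over all $T'\in\mathcal T$ is at most

$$\sum_j\binom Kj\Big(\frac K{N-K}\Big)^j\Big(\frac NK\Big)^j\le3^K.$$

The average over clustered $T'$ is at most twice this. Apply the second moment inequality to $\sum_T\mathbf 1_{E_T}/\Pr(E_T)$, summed over clustered $T$. It gives $\Pr(F\le\eta\sqrt{KM})\ge3^{-K}/2$.

The function $F$ is $\sqrt K$-Lipschitz in the columns outside $S$. Concentration therefore gives $\mathbb EF\le\eta\sqrt{KH}+O(K)$. Since $K=o(H)$, a second use of concentration gives (4). ∎

*Proof of part (b).* Divide $[N]$ as evenly as possible into

$$g=\max\{K,\lfloor(K/e)(N/K)^{1-\varepsilon}\rfloor\}$$

groups. For each union $I$ of $K$ groups, take the coordinate subspace on $I$. These $\binom gK\le e^{(1-\varepsilon)H}$ subspaces form a cover, and $|I|\le11K(N/K)^\varepsilon$.

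If recovery fails, then $\ker A$ contains a nonzero vector of a cone

$$\mathcal D=\{h:\operatorname{supp}h\subseteq I\cup S,\ \langle\sigma,h_S\rangle+\|h_{S^c}\|_1\le0\},$$

where $|S|=K$ and $\sigma\in\{\pm1\}^S$. Eventually there are at most $e^{3H}$ such cones.

Each is an $\ell_1$ descent cone in dimension $n\le12K(N/K)^\varepsilon$. By the standard estimate [14], its statistical dimension is at most $K(1+\lambda^2)+ne^{-\lambda^2/2}$ for every $\lambda\ge0$. With $\lambda^2=2\log(n/K)$, this is eventually at most $\Delta:=3\varepsilon H$.

Let $V_{\mathcal D}$ be the intrinsic volume random variable of $\mathcal D$. The conic Crofton formula [14] gives $\Pr(\ker A\cap\mathcal D\ne\{0\})\le2\Pr(V_{\mathcal D}\ge M)$. By [15, Theorem 4.8],

$$\mathbb Ee^{\zeta V_{\mathcal D}}\le\exp\big((e^{2\zeta}-1)\Delta/2\big)\qquad(\zeta\ge0).$$

Since $\sqrt{e\varepsilon}\log(e/\varepsilon)\le2$, the assumption on $M$ implies $M/(e\Delta)\ge\sqrt{e/\varepsilon}$. Taking $e^{2\zeta}=M/\Delta$ bounds the probability for one cone by

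$$2(e\Delta/M)^{M/2}\le2e^{-17H/4}.$$

A union bound finishes the proof. ∎

**Lemma 1.** *There is an absolute $c_1\in(0,1]$ such that the following holds for every integer $m\ge1$ and all $R\ge R_0(m)$. If $\mathcal G$ is a nonempty $R$-spread family of $k$-sets, $k\ge1$, then $\operatorname{conv}\{1_Y:Y\in\mathcal G\}$ contains a finite set of width at least $c_1k\sqrt{\log R}$ whose points have norm at most $2\sqrt{k/m}$.*

*Proof.* Let $X=1_{Y_1}+\dots+1_{Y_m}$, with the $Y_a$ independent and uniform in $\mathcal G$. Then $\mathbb E\|X\|_2^2\le mk+m^2k/R\le2mk$. So $\|X\|_2^2\le4mk$ with probability at least $1/2$.

Fix a possible value $X'$. Its support has at most $mk$ elements, so

$$\Pr\big(|Y_a\cap\operatorname{supp}X'|\ge k/2\big)\le2^{mk}R^{-k/2}.$$

This happens for at least $m/2$ indices with probability at most $2^m(2^{mk}R^{-k/2})^{m/2}\le R^{-mk/5}$. Otherwise the integer vector $X$ has mass at least $mk/4$ outside $\operatorname{supp}X'$, so $\|X-X'\|_2^2\ge mk/4$.

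A maximal $\frac12\sqrt{mk}$-separated set of values with $\|X\|_2^2\le4mk$ therefore has at least $R^{mk/5}/2$ members. Apply Sudakov's inequality and divide by $m$. ∎

## Appendix B: Proof of Theorem 2

Classifying tuples by their first differing bits is the device of the stepping-up construction in Ramsey theory [16].

*Proof.* **Step I. Few types cover $\Sigma_K$.** Let $z=\sum_jz_je_{s_j}$ have $s_1<\dots<s_K$ and all $z_j\ne0$. Put

$$\lambda_j(\kappa)=\log|z_j|+\kappa B^{s_j}.$$

Call block $b$ *tied* if $|\lambda_j(\kappa)-\lambda_{j'}(\kappa)|\le\log2K$ for some $j\ne j'$ and some real $\kappa\in[3b,3b+2]$. By Lemma 2, fewer than $K$ blocks are tied. Choose the first $5K$ untied blocks. On each of them the $\lambda_j$ have a constant order, and (3) holds for that order. This assigns to $z$ a type of which it is a generator.

By linearity in $\kappa$, the chosen blocks and their orders are determined by which of the inequalities

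$$\lambda_j(k)-\lambda_{j'}(k)>\log2K,\qquad j\ne j',\quad k=0,\dots,18K-1,$$

hold. These define at most $18K^3$ open half-spaces in the $2K$ variables $\log|z_j|$ and $B^{s_j}$. So the number of assigned types is at most

$$n^{K-1}\,2^K(19K^3)^{2K}\le(3K)^{6K}n^{K-1}.$$

For a fixed type and support the generators form a polyhedral cone, so each $\mathcal C_\tau$ is polyhedral. The union over the assigned types is closed and contains a dense subset of $\Sigma_K$. Hence it contains $\Sigma_K$.

**Step II. A polynomial for each type and each support.** Fix a type $\tau$ and *any* $K$-set $T$. Given an order $\succ$ on $[K]$ and a support $s\ne T$ of type $\tau$, let $j$ be the $\succ$-largest index with $s_j\notin T$. Call $s_j$ the *leader* of $s$, and $j$ its *role*.

Lemma 3 divides $[N]\setminus T$ into at most $4K$ intervals, called segments. List the segments and the $K$ singletons of $T$ from left to right, and assign the chosen blocks to them in increasing order.

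Use Lemma 3 to split a segment with block $b$ into at most three intervals, in each of which all $\succ_b$-leaders have one role $j$. Give such an interval the sign $\sigma_j$, or any sign if it has no leader. Give these intervals increasing exponents from block $b$, and give each singleton of $T$ one exponent from its block. We now have a partition of $[N]$ into intervals whose exponents strictly increase from left to right and are less than $18K$.

Build a polynomial $p(t)$ by going through these intervals from left to right, starting from a constant.

- At a singleton $\{i\}\subseteq T$, multiply by $t_i-t$.
- At any other interval, with least element $i$ and exponent $k$, multiply by factors $\sqrt{t_{i-1}t_i}\pm t$ until the degree is $k$. Here $t_0=e$.

Since the exponents strictly increase, this is possible and $\deg p<18K$. Also, every interval outside $T$, except possibly the first, receives at least one factor. Later factors are positive at earlier nodes. We can therefore choose the signs $\pm$, and the overall sign, so that $p(t_i)$ has the assigned sign on every interval outside $T$. By construction, $p(t_i)=0$ exactly when $i\in T$.

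Write the factors as $\rho\pm t$ with $\rho>0$, and let $P(t)=\prod_\rho\max(\rho,t)$. For $i\notin T$, each $\rho$ differs from $t_i$ by a factor of at least $e^{(B-1)/2}\ge e^{9K^2}$. Hence

$$0.9P(t_i)\le|p(t_i)|\le1.1P(t_i)\qquad(i\notin T).\tag{5}$$

If the interval containing $i\notin T$ has exponent $k$, then exactly $k$ factors have $\rho<t_i$. Comparing factor by factor gives

$$P(t)\ge P(t_i)(t/t_i)^k\qquad(t>0).\tag{6}$$

**Step III. The polynomial certifies uniqueness.** Let $\sum_jz_je_{s_j}$ be a generator of type $\tau$, and suppose that a term $z_jp(t_{s_j})$ is negative. Let $k$ and $b$ be the exponent and block of the interval containing $s_j$. By the choice of signs, $s_j$ is not the $\succ_b$-leader of $s$. So there is $j'\succ_bj$ with $s_{j'}\notin T$. By (5), (6) and (3),

$$|z_{j'}p(t_{s_{j'}})|\ge0.9\,|z_{j'}|\,P(t_{s_j})\Big(\frac{t_{s_{j'}}}{t_{s_j}}\Big)^k\ge1.8K|z_j|P(t_{s_j})>K|z_jp(t_{s_j})|.$$

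Thus every negative term is less than $1/K$ times the largest term, in absolute value. It follows that $\sum_jz_jp(t_{s_j})>0$ unless all terms vanish. In that case the generator is supported in $T$.

Now let $x$ be supported in $T$, and let $w\in\mathcal C_\tau$ satisfy $Aw=Ax$. Since $\deg p<18K$,

$$\sum_iw_ip(t_i)=\sum_ix_ip(t_i)=0.$$

So every generator in a decomposition of $w$ is supported in $T$. The Vandermonde columns indexed by $T$ are linearly independent, and hence $w=x$. ∎

**Lemma 2.** *In Step I, at most $K-1$ blocks are tied.*

*Proof.* Suppose $K$ blocks are tied. For each, draw an edge between a tied pair $j,j'$ and label it with the corresponding $\kappa$. This multigraph has $K$ vertices and $K$ edges, so it contains a cycle, possibly of length two.

Sum the differences $\lambda_j(\kappa)-\lambda_{j'}(\kappa)$ around the cycle. The terms $\log|z_j|$ cancel, leaving

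$$\Big|\sum_{j\text{ on the cycle}}(\kappa_j-\kappa_j')B^{s_j}\Big|\le K\log2K,$$

where $\kappa_j,\kappa_j'$ label the two cycle edges at $j$. They come from different blocks, so $1\le|\kappa_j-\kappa'_j|\le18K$. For the largest $s=s_j$ on the cycle, we obtain

$$B^s\le K\log2K+18K^2B^{s-1}<20K^2B^{s-1}=B^s,$$

a contradiction. ∎

**Lemma 3.** *Fix $\tau$ and a $K$-set $T$. There is a partition of $[N]\setminus T$ into at most $4K$ intervals with the following property. For every order $\succ$, each of them splits into at most three intervals, in each of which all leaders have the same role.*

*Proof.* First, for a dyadic interval $I$, the set $\Lambda(I)=\{j:s_j\in I\}$ is the same for all supports of type $\tau$ that meet $I$. This is clear for $I=[N]$. Suppose it holds for $I$ at depth $d$. If $\delta_j=d$ for some $j,j+1\in\Lambda(I)$, then the indices up to $j$ go to the left half of $I$ and the others to the right half. Otherwise, whichever half is met receives all of $\Lambda(I)$. The claim follows by induction.

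Group the dyadic intervals that meet $T$ by their intersection with $T$. These intersections form a laminar family on $K$ points, so there are at most $2K-1$ groups. Each group is a chain $I_0\supset\dots\supset I_m$ of consecutive depths.

The sets $I_0\setminus I_m$ partition $[N]\setminus T$: a point outside $T$ belongs to the set given by the chain of the smallest dyadic interval that contains it and meets $T$. Each $I_0\setminus I_m$ consists of at most two intervals, and these are our segments.

Fix an order and a chain, and consider a support whose leader lies in $I_0\setminus I_m$. Maxima below are taken in this order.

- If the support misses $I_m$, then none of its points in $I_0$ belongs to $T$. The leader has role $\max\Lambda(I_0)$.
- If the support meets $I_m$, then the leader has role $j_1=\max(\Lambda(I_0)\setminus\Lambda(I_m))$. It lies in $I^*=I_a\setminus I_{a+1}$, where $a$ is determined by $j_1\in\Lambda(I_a)\setminus\Lambda(I_{a+1})$. So $I^*$ does not depend on the support.

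The interval $I^*$ is dyadic and disjoint from $T$, so every leader in it has role $\max\Lambda(I^*)$. All other leaders in $I_0\setminus I_m$ have role $\max\Lambda(I_0)$. Cutting out $I^*$, if the second case occurs, proves the lemma. ∎

## Appendix C: Proof of Theorem 3

The hierarchy in Step II is an average-case analogue of a partition tree [17]. Lemma 6 uses the entropy conditioning argument of [18].

*Proof.* Let $a_1,\dots,a_N$ be the columns of $A$. Either recovery property makes $A$ injective on $\Sigma_K$, so $K\le M$ and no column is zero. Set

$$\theta=\frac1{10KL},\qquad m_0=10M^3,\qquad\xi=\frac{\theta}{20K^2Lm_0},$$

$$m=\lceil(M/\xi)^2\rceil,\qquad r=(m+1)^M,\qquad D=\Big\lfloor\frac{\log N}{2M\log r}\Big\rfloor.$$

We will show that if $D\ge J$, then

$$\binom DJ\le2L.\tag{7}$$

Whether or not $D\ge J$, it follows that $D\le J(2L)^{1/J}$. Since $\log r=O(M\log(2ML))$, this proves the theorem. Assume from now on that $D\ge J$.

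**Step I. Removing degeneracy and coloring tuples.** Let $d$ be the least integer such that some $d$-dimensional subspace $E\subseteq\mathbb R^M$ contains at least $N^{d/M}$ columns. Then $1\le d\le M$. Put $V=\{i:a_i\in E\}$, so that $|V|\ge N^{d/M}\ge r^2$. Every proper subspace of $E$ contains fewer than $N^{(d-1)/M}$ columns. In particular, the columns indexed by $V$ span $E$. Restrict the signals and the sets $\mathcal C_\ell$ to the coordinates in $V$, which preserves recovery.

Lemma 4 gives a coloring $\chi$, with $L$ colors, of the ordered $K$-tuples of distinct elements of $V$. Write $s_{<j}=(s_1,\dots,s_{j-1})$ and

$$X_j(\ell;s_{<j})=\{s_j':\chi(s')=\ell,\ s'_{<j}=s_{<j}\}.$$

This set is empty if the prefix has a repeated entry.

For $j\le J$ and each color $\ell$, apply Lemma 5 to the columns indexed by $X_j(\ell;s_{<j})$ and by $X_{j+1}(\ell;s_{<j+1})$. Collect the resulting half-spaces for all colors in a list $\mathcal H_j$, padded by repetition to length $Lm_0$. This list depends only on $s_1,\dots,s_j$. The *pattern* of an index $i$ records which of these half-spaces contain $a_i$.

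**Step II. A random nested tuple.** We construct nested partitions of $V$ at levels $0,\dots,D$. Level $0$ is $\{V\}$, and each cell has at most $r$ children. They are used in the following experiment.

1. Choose $u$ uniformly in $V$, and let $Q_h$ be its cell at level $h$.
2. Independently choose $0\le\delta_1<\dots<\delta_J<D$ uniformly. Put $\delta_0=0$.
3. Given these, choose the $s_j$ independently, uniformly in $Q_{\delta_j}$ for $j\le J$ and uniformly in $Q_D$ for $J<j\le K$.

The partitions are built from the top down. Let $Q$ be a cell at level $h<D$. Conditional on $Q_h=Q$ and $\delta_j=h$, the law of $(s_1,\dots,s_j)$ depends only on $Q$ and its ancestors. Under this conditioning, $u$ is uniform in $Q$ and independent of that prefix.

Let $\nu_{Q,j}$ be the conditional law of a uniformly chosen member of $\mathcal H_j$. Let $\nu_Q$ be its average over those $j\le J$ for which $\delta_j=h$ is possible. Split $Q$ by Lemma 6 applied to $\nu_Q$.

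**Step III. Four likely events.** We claim that the following hold together with probability at least $0.6$.

**(E1)** $|Q_D|\ge(r/10)N^{(d-1)/M}$.

**(E2)** The indices $s_1,\dots,s_K$ are distinct.

**(E3)** For every $j\le J$, more than a $1-\theta$ fraction of $Q_{\delta_j+1}$ has the same $\mathcal H_j$-pattern as $s_{j+1}$. The same holds for $s_{j+2}$ when $j+2\le K$.

**(E4)** For every $j\le J$ and every $\ell$ with $s_j\in X_j(\ell;s_{<j})$, the set $X_j(\ell;s_{<j})$ has density at least $\theta$ in $Q_h$ for all $\delta_{j-1}\le h\le\delta_j$.

For (E1), there are at most $r^D$ cells at level $D$, so $|Q_D|<|V|r^{-D}/10$ has probability at most $0.1$. Now use $r\le r^D\le N^{1/(2M)}$. Given (E1), a repeated index has probability at most $10K^2/r\le0.1$.

For (E3), let $v$ be $s_{j+1}$ or $s_{j+2}$. Given the levels, the prefix $(s_1,\dots,s_j)$ and $Q_{\delta_j+1}$, the index $v$ is uniform in that cell, just as $u$ is. Since $\nu_{Q,j}\le K\nu_Q$, Lemma 6 bounds the expected fraction of the cell whose pattern differs from that of $v$ by

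$$Lm_0K\xi=\frac\theta{20K}.$$

Markov's inequality and a union bound show that (E3) fails with probability at most $0.1$.

For (E4), fix $j$ and $\ell$, and condition on the levels, on $Q_{\delta_{j-1}}$ and on $s_{<j}$. Then $X=X_j(\ell;s_{<j})$ is fixed and $s_j$ is uniform in $Q_{\delta_{j-1}}$. For $h\le\delta_j$, the cell $Q_h$ is also the level-$h$ cell of $s_j$. Among $Q_{\delta_{j-1}}$ and its descendants, the maximal cells in which $X$ has density below $\theta$ are disjoint. So $s_j$ lies both in $X$ and in such a cell with probability at most $\theta$. Summing over $j$ and $\ell$ gives at most $KL\theta=0.1$.

**Step IV. The color reveals the levels.** Assume the four events, and put $\ell=\chi(s)$. By (E4), $|X_1(\ell)|\ge\theta|V|>M$. Let $(p,\beta)$ be the certificate of $s$ from Lemma 4, with $\beta=0$ in the feasibility case.

Fix $j\le J$. Consider the three alternatives of Lemma 5 for color $\ell$ and the point $y=a_{s_{j+1}}$.

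Alternative (ii) is impossible. By (E1) and (E3), it would place more than $N^{(d-1)/M}$ columns in a proper subspace of $E$.

Alternative (iii) is also impossible. If $\beta=0$, then (8) shows that $W$ contains the ray through $(-1)^jp\ne0$, so $W$ is unbounded. If $\beta>0$, then we are in the $\ell_1$ case and $j+2\le K$. By (8), the functional $(-1)^jp/\beta$ lies in $W$. It takes the value $-1$ at $a_{s_{j+1}}$ and $+1$ at $a_{s_{j+2}}$. These two points have the same pattern by (E3), which contradicts (iii).

So alternative (i) holds. By (E3), the set $X_j(\ell;s_{<j})$ has density below $\theta$ in $Q_{\delta_j+1}$. Together with (E4), this gives the rule

$$\delta_j+1=\min\{h\ge\delta_{j-1}:X_j(\ell;s_{<j})\text{ has density below }\theta\text{ in }Q_h\}.$$

Now fix $u$ and a color $\ell$, and consider the following random procedure. For $j=1,\dots,J$, compute $\delta_j$ from the rule and draw $s_j$ uniformly from $Q_{\delta_j}$. Stop without output if the rule gives no admissible level.

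For each $\delta=(\delta_1,\dots,\delta_J)$, the procedure outputs $\delta$ with the probability that the experiment, conditioned on $u$ and $\delta$, obeys the rule for all $j$. This is at least

$$\Pr\big(\text{(E1)–(E4) hold and }\chi(s)=\ell\ \big|\ u,\delta\big).$$

The output probabilities sum to at most one over $\delta$. Summing over $\ell$ and averaging over $u$ gives $0.6\binom DJ\le L$, which proves (7). ∎

**Lemma 4.** *There is a coloring $\chi$ with the following property. For every tuple $s$ of color $\ell$, there are a linear functional $p$ on $E$ and a number $\beta\ge0$, not both zero, such that for all $j\le K$*

$$(-1)^jp(a_i)\le\beta\quad\text{for }i\in X_j(\ell;s_{<j}),\qquad(-1)^jp(a_{s_j})=\beta.\tag{8}$$

*Under feasibility recovery, one can take $\beta=0$ if $|X_1(\ell)|>M$.*

*Proof.* For $0<\eta<1$ and a tuple $s$, consider the $K$-dimensional box

$$\Big\{\sum_j(-1)^j\alpha_je_{s_j}:\eta^j<\alpha_j<2\eta^j\Big\}.$$

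It is covered by finitely many convex sets, and a convex set without interior lies in a hyperplane. So some $\mathcal C_\ell$ contains a small $K$-dimensional cube of the box. Call its center $x^\eta(s)$, and color $s$ by $\ell$. There are finitely many colorings, so one coloring $\chi$ occurs along a sequence $\eta\to0$.

Fix $s$ of color $\ell$, and write $x=x^\eta(s)$. Let $P\subseteq\mathcal C_\ell$ be the convex hull of the cube around $x$ and of all $x^\eta(s')$ with $\chi(s')=\ell$. Then $x$ minimizes $\|z\|_1$ over $\{z\in P:Az=Ax\}$. By linear programming duality, $x$ minimizes $\|z\|_1-p_\eta(Az)$ over $P$ for some functional $p_\eta$. Varying $z$ in the cube gives $p_\eta(a_{s_j})=(-1)^j$, so the minimum is zero.

Let $s'$ have color $\ell$ and $s'_{<j}=s_{<j}$. Evaluating at $x^\eta(s')$, whose magnitudes we call $\alpha'_k$, gives

$$0\le\sum_{k\ge j}\alpha'_k\big(1-(-1)^kp_\eta(a_{s'_k})\big).$$

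For $k>j$ we have $\alpha'_k/\alpha'_j\le2\eta$. With the norm $\|p\|=\max_{i\in V}|p(a_i)|$, we get

$$(-1)^jp_\eta(a_{s'_j})\le1+2K\eta(1+\|p_\eta\|).$$

Any limit point $(p,\beta)$ of $(p_\eta,1)/(1+\|p_\eta\|)$ is nonzero and satisfies (8).

Now assume feasibility recovery and $|X_1(\ell)|>M$. The affine hull of $\mathcal C_\ell$ contains the coordinate subspace of every tuple of color $\ell$, so its dimension exceeds $M$. If $Ax$ were interior to $A\mathcal C_\ell$ in $E$, it would be the image of a relative interior point of $\mathcal C_\ell$. A whole segment of $\mathcal C_\ell$ would then have measurements $Ax$, contrary to feasibility recovery.

Hence some $p_\eta$ of norm one satisfies $p_\eta(Az)\le p_\eta(Ax)$ on $\mathcal C_\ell$. The cube forces $p_\eta(a_{s_j})=0$ for all $j$. Evaluating at $x^\eta(s')$ as before gives $(-1)^jp_\eta(a_{s'_j})\le2K\eta$. A limit point satisfies (8) with $\beta=0$. ∎

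**Lemma 5.** *Let $X,Y$ be finite subsets of a $d$-dimensional space $E$, and put*

$$W=\{p\in E^*:p\le1\text{ on }X,\ p\ge-1\text{ on }Y\}.$$

*There is a nonempty list of at most $10d^3$ open half-spaces such that, for each $y\in Y$, the set $Z$ of points with the same pattern as $y$ satisfies one of the following:*

*(i) $Z\cap X=\emptyset$;*

*(ii) $Z$ lies in a proper linear subspace;*

*(iii) $W$ is bounded, and $|p(y)-p(y')|\le1$ for all $p\in W$ and $y'\in Z$.*

*Proof.* If $W$ is unbounded, it has a recession direction $q\ne0$, with $q\le0$ on $X$ and $q\ge0$ on $Y$. Take the half-spaces $\{q>0\}$ and $\{q<0\}$. Then (i) holds if $q(y)>0$, and (ii) holds if $q(y)=0$.

If $W$ is bounded, it is a convex body with $0$ in its interior. Let $p_0$ be its centroid, and define the norm $\|a\|_W=\max_{p\in W}|p(a)|$. Auerbach's lemma gives linear functionals $f_1,\dots,f_d$ with

$$\max_i|f_i(a)|\le\|a\|_W\le\sum_i|f_i(a)|.$$

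Take $\{p_0>1\}$, and $\{f_i>k/d\}$ for $i\le d$ and integers $|k|\le d(2d+2)$. These are at most $10d^3$ half-spaces. If $p_0(y)>1$, then (i) holds.

Suppose $p_0(y)\le1$. The classical centroid inclusion $W-p_0\subseteq-d(W-p_0)$ implies that a nonnegative affine function on $W$ is at most $d+1$ times its value at $p_0$. Applying this to $p\mapsto p(y)+1$ gives $\|y\|_W\le2d+1$. Every $y'\in Z$ therefore has $|f_i(y-y')|\le1/d$ for all $i$. Thus $\|y-y'\|_W\le1$, which is (iii). ∎

**Lemma 6.** *Let $Q\subseteq V$ be nonempty, and let $\nu$ be a finitely supported distribution on open half-spaces of $E$. There is a partition of $Q$ into at most $r$ parts with the following property. Choose $u$ uniformly in $Q$, choose $u'$ uniformly in the part of $u$, and independently draw a half-space from $\nu$. It contains exactly one of $a_u,a_{u'}$ with probability at most $\xi$.*

*Proof.* Draw $h_1,\dots,h_m$ independently from $\nu$, and let $Y_i$ indicate whether $a_u\in h_i$. Given the half-spaces, $(Y_1,\dots,Y_m)$ takes at most $r=(m+1)^M$ values. By the chain rule for Shannon entropy, some $i$ satisfies

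$$\operatorname{Ent}(Y_i\mid Y_1,\dots,Y_{i-1},h_1,\dots,h_i)\le\frac{M\log(m+1)}m\le\frac M{\sqrt m}\le\xi.$$

Fix $h_1,\dots,h_{i-1}$ for which this bound holds, and partition $Q$ by their patterns. If $h_i$ contains a fraction $q$ of a part, it separates two independent uniform points of that part with probability $2q(1-q)$. This is at most $-q\log q-(1-q)\log(1-q)$. Averaging over $h_i$ and over the part of $u$ proves the lemma. ∎
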